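# The Minimax Convergence Time of Decentralized Online Estimation With Nonnegative Balanced Weights and Bounded Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the consensus+innovations algorithm can forget its initial error in a network of $N$ nodes with delays of at most $d$ steps. The weights are nonnegative and conditionally balanced, and the degrees and observation matrices are bounded by one. The stochastic spatio-temporal persistence of excitation condition holds at level $\mu$ per step over windows of $h$ steps. The two gains are deterministic and nonnegative, with sum at most one. For $N\ge12$, $\mu\le10^{-4}$ and $2\le h\le d\min\{N,\mu^{-1/2}\}$, we prove that the worst-case time constant under the best gain sequences has exact order
$$\frac d\mu\min\{N,\mu^{-1/2}\}.$$
The same holds for $h=1$ and $d\ge1$ if the consensus gain is nonincreasing. Without delays the time constant is $O(h/\mu)$, so even one step of delay has an unbounded cost that tuning these gains cannot remove. The lower bound uses symmetric weights on a tree and delays ordered by time stamp. The upper bound allows correlated random observations, digraphs and unordered delays. For unit delay and a common constant gain $b\le1/2$, we also show that the worst-case time is $(1-b)^{-N+o(N)}$ when $h=2$ and $\mu=1/(2N^2)$.

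## I. Introduction

In decentralized estimation, sensors that cannot identify a parameter alone do so by exchanging estimates. A standard scheme is the consensus+innovations algorithm ([2], [3]), in which each node corrects its estimate using its own measurement and its neighbours' estimates. Since real links switch and real messages arrive late, one needs to know what these effects cost.

Wang, Li and Zhang [1] analyzed this algorithm with random observation matrices, digraphs and delays. For conditionally balanced digraphs, they showed that a *stochastic spatio-temporal persistence of excitation* condition gives mean square convergence under any bounded delay, provided that the gains are small. In our normalization, their Corollary V.3 requires an initial consensus gain of at most $\mu/(N^2d^3)$. They asked which gains give the best convergence rate, and whether ordering packets by time stamp permits stronger results. Zhang, Li and Fu [4] later weakened the excitation condition and obtained non-asymptotic rates, for a model without delays.

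Related rate results suggest that delays might be cheap. For centralized gradient and stochastic approximation methods, a delay $d$ costs a factor of order $d$ ([5], [6]). Consensus with switching doubly stochastic weights and no delays takes polynomial time (Nedić *et al.* [7]). Fixed delays on a fixed graph cost a polynomial factor (Tsianos and Rabbat [8]). When switching and delays occur together, the general bound of Nedić and Ozdaglar [9] is exponential in $N$. The exponential examples in [10] and [11], however, use weights that are not doubly stochastic. To our knowledge, no matching bounds were available for balanced switching networks with delays, and no lower bound showed an extra cost that survives optimization of the gains.

In this paper we give such bounds for nonnegative weights. Our examples combine switching and delay to create a drift that keeps information from spreading. Drift caused by periodic modulation is the ratchet effect of physics [12], and Huang and Kumagai [13] exhibited it for walks among time-dependent conductances. Here every weight matrix is symmetric, and the drift comes from the delays. One of our upper bounds puts geometric weights on sorted coordinates, an idea that Hendrickx and Tsitsiklis [14] used for cut-balanced consensus without delays.

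Put
$$R=\min\{N,\mu^{-1/2}\},\qquad T_*=dR/\mu .$$
Our contributions are as follows.

- **Lower bounds.**
  - Let $N\ge12$, $d\ge1$ and $\mu\le10^{-4}$. For all nonnegative gain sequences with sum at most one, some network has time constant at least of order $T_*$. If $h=1$, we require a nonincreasing consensus gain, and this requirement cannot be dropped.
  - On a path whose odd and even links alternate, constant delays of at most one step make the convergence time exponential in $N$ for every fixed consensus gain in $(0,1)$.
- **Upper bounds for nonnegative, conditionally balanced weights.**
  - Equal nonincreasing gains up to order $\min\{1/h,1/(dR)\}$ retain the delay-free decay rate. This matches the first lower bound when $h\le dR$. In that range, it identifies the optimal order of the gain and shows that time-stamp ordering does not improve the order of the worst-case time.
  - For unit delay and equal constant gains at most $1/2$, the base of the exponential in the second lower bound is exact.

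Section II formulates the problem, and Section III gives the algorithm and the assumptions. Sections IV and V state the lower and upper bounds. Section VI evaluates them on an example, and Section VII concludes.

*Notation and symbols:* $\|\cdot\|$: the Euclidean or spectral norm; $\otimes$: the Kronecker product; $A\ge B$ for symmetric matrices: $A-B$ is positive semidefinite; $u\le w$, $u\vee w$, $u\wedge w$ for vectors: the coordinatewise order, maximum and minimum; $t_+=\max\{t,0\}$; $f\asymp g$: $f/g$ lies between two positive absolute constants.

## II. Problem Formulation

### A. Measurement model

Node $i\in\{1,\dots,N\}$ observes an unknown $x_0\in\mathbb R^n$ through
$$z_i(k)=H_i(k)x_0+v_i(k),\qquad k\ge0,$$
where $H_i(k)$ is a random matrix and $v_i(k)$ is noise. Let $\mathcal H(k)=\mathrm{diag}(H_1(k),\dots,H_N(k))$, and let $v(k)$ stack the $v_i(k)$.

### B. Communication models

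At time $k$, node $i$ gives weight $a_{ij}(k)$ to the estimate of node $j$ with time stamp $k-\lambda_{ji}(k)$. Here $a_{ii}(k)=0$ and $\lambda_{ji}(k)\in\{0,\dots,d\}$. Let $\mathcal A(k)=[a_{ij}(k)]$, let $\mathcal L(k)$ be its Laplacian, and put $\widehat{\mathcal L}(k)=(\mathcal L(k)+\mathcal L^\top(k))/2$. The delays are *ordered* if $k-\lambda_{ji}(k)$ is nondecreasing in $k$ on every link.

## III. Decentralized Cooperative Online Estimation Algorithm

Starting from deterministic estimates $x_i(-d),\dots,x_i(0)$, the algorithm of [1] is
$$x_i(k+1)=x_i(k)+a(k)H_i^\top(k)[z_i(k)-H_i(k)x_i(k)]+b(k)\sum_ja_{ij}(k)[x_j(k-\lambda_{ji}(k))-x_i(k)].\tag{1}$$
Put $e_i(k)=x_i(k)-x_0$, let $e(k)$ stack these errors, and define
$$\mathcal E(k)=\frac1N\mathbb E\|e(k)\|^2,\qquad \mathcal E_0=\frac1N\sum_i\max_{0\le q\le d}\|e_i(-q)\|^2 .$$
Let $\mathcal F(k)$ be generated by the observation matrices, weights, delays and noises up to time $k$, with $\mathcal F(-1)$ trivial. We use the following assumptions, with all relations holding almost surely.

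**A1** The noise is an $\mathcal F(k)$-martingale difference sequence with $\mathbb E\|v(k)\|^2\le N\sigma^2$. It is independent of the joint process of observation matrices, weights and delays.

**A2** $a_{ij}(k)\ge0$, $\sum_ja_{ij}(k)\le1$ and $\|H_i(k)\|\le1$.

**A3** Each row sum of $\mathbb E[\mathcal A(k)|\mathcal F(k-1)]$ equals the corresponding column sum.

**A4** For an integer $h\ge1$, a number $\mu>0$ and all $m\ge0$,
$$\sum_{k=mh}^{(m+1)h-1}\mathbb E\big[\widehat{\mathcal L}(k)\otimes I_n+\mathcal H^\top(k)\mathcal H(k)\,\big|\,\mathcal F(mh-1)\big]\ge\mu hI .$$

Let $\mathcal N(N,d,h,\mu)$ be the class of networks that satisfy **A2**–**A4**, in any dimension $n$. Testing **A4** on a consensus vector shows that $\mu\le1$. For the gains we use two conditions.

**C1** The gains are deterministic, $a(k),b(k)\ge0$ and $a(k)+b(k)\le1$.

**C2** The sequence $b(k)$ is nonincreasing.

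**Remark 1.** Assumption **A4** is the excitation condition (c.1) of [1] with $\theta=\mu h$. The unit bounds in **A2** are a normalization. Nonnegativity is a restriction, since [1] requires it only of the conditional mean weights. Our examples therefore lie in the class of [1], while our upper bounds concern a subclass. With the constants $\beta_a=\beta_H=1$ of [1], all gains permitted by its results on delays satisfy **C1** and **C2**.

## IV. Lower Bounds

The proofs for this section are in Appendix B. We first give a bound that applies to all gains.

**Theorem IV.1.** *There is an absolute constant $C$ with the following property. Let $N\ge12$, $d\ge1$, $h\ge1$ and $0<\mu\le10^{-4}$. Let the gains satisfy **C1**, and also **C2** if $h=1$. Then $\mathcal N(N,d,h,\mu)$ contains a deterministic network such that, for initial errors all equal to $1$ and any noise satisfying **A1**,*
$$\mathcal E(k)\ge\tfrac1{14}\exp(-Ck/T_*),\qquad k\ge0 .$$
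*This network has $n=1$, constant $H_i\in\{0,1\}$, symmetric weights supported on a fixed tree, and ordered delays.*

**Remark 2.** The scale $T_*$ has a simple informal explanation. Take a path of length $L$ with a sensor at one end, so that $\mu$ is of order $L^{-2}$. If $p=bd$ is small, then $d$ steps produce diffusion of order $p$ and an adverse drift of order $p^2$. Diffusion crosses the path only if $p$ is at most of order $1/L$, and it then needs of order $L^2/p\gtrsim L^3$ periods of $d$ steps. The proof handles all gain sequences at once with a cubic barrier.

Next we give one periodic network that is very slow whenever the consensus gain is too large. Let $\bar d=\lceil d/2\rceil$, and call $\{m\bar d,\dots,(m+1)\bar d-1\}$ block $m$. The *alternating path* is defined as follows.

- The parameter is scalar, $H_1=1$, and $H_i=0$ for $i\ge2$.
- In block $m$, the undirected edge $\{i,i+1\}$ has weight $1$ if $i+m$ is even, and weight $0$ otherwise.
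- In block $m$, node $i$ reads node $i+1$ with stamp $m\bar d$, and node $i+1$ reads node $i$ with stamp $(m-1)\bar d$.

The delays are ordered. For $d=1$ they are constant: zero in one direction and one in the other.

**Theorem IV.2.** *For $N\ge3$ and $d\ge1$, the alternating path belongs to $\mathcal N(N,d,2\bar d,1/(2N^2))$. If **A1**, **C1** and **C2** hold, $b(0)<1$, and all initial errors equal $1$, then*
$$\mathbb E\,e_N(k)\ge1-3(k+1)\big(1-b(k)\big)^{\bar d(N-2)},\qquad k\ge0 .$$

## V. Upper Bounds and the Minimax Convergence Time

The proofs for this section are in Appendix C. Let $B(s,k)=\sum_{r=s}^{k-1}b(r)$. Both upper bounds have the form
$$\mathcal E(k)\le A\Big[\mathcal E_0e^{-\gamma B(0,k)}+\sigma^2\sum_{s=0}^{k-1}b^2(s)e^{-\gamma B(s+1,k)}\Big],\qquad k\ge0 .\tag{2}$$
They allow $d=0$, with the convention $1/0=\infty$.

**Theorem V.1.** *Suppose that **A1**–**A4**, **C1** and **C2** hold, that $a(k)=b(k)$, and that*
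$$b(0)\le b_*:=\min\Big\{\frac1{2h},\frac1{250\,dR}\Big\}.$$
*Then (2) holds with $A=4$ and $\gamma=\mu/3000$.*

**Theorem V.2.** *Suppose that **A1**–**A4**, **C1** and **C2** hold, that $a(k)=b(k)$, and that $\rho:=1-b(0)d>0$. Then (2) holds with*
$$A=2\rho^{1-N},\qquad\gamma=\frac{\mu\rho^N}{768\,[1+b^2(0)(h+d)^2]} .$$

Now consider noise-free networks. Let $k_\delta$ be the least $k$ for which some gains satisfying **C1**, and **C2** if $h=1$, give $\mathcal E(k)\le\delta\mathcal E_0$ for all networks in $\mathcal N(N,d,h,\mu)$ and all initial estimates.

**Corollary V.1.** *If $N\ge12$, $d\ge1$, $0<\mu\le10^{-4}$, $1\le h\le dR$ and $0<\delta\le1/200$, then*
$$k_\delta\asymp\frac d\mu\min\{N,\mu^{-1/2}\}\log\frac1\delta .$$
*The gains $a(k)=b(k)=b_*$ attain this order. The order is unchanged if only ordered delays are allowed.*

**Remark 3.** In this range, the gain restriction of [1] can be relaxed from at most $\mu/(N^2d^3)$ to order $\max\{\sqrt\mu,1/N\}/d$. It cannot be relaxed further while keeping the delay-free rate. Indeed, suppose that a constant gain $b$ gives decay $O(e^{-c\mu bk})$ on every noise-free network in the class. Letting $k\to\infty$ in Theorem IV.1 gives $b\le C/(cdR)$. To obtain vanishing gains as in [1], one may hold $b_*$ until the target time and decrease it afterwards.

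**Remark 4.** Condition **C2** is needed in Theorem IV.1 when $h=1$. Take $a(k)=b(k)=1/2$ if $k\equiv d\pmod{d+1}$, and zero gains otherwise. Every value used in an update is then current. Theorem V.1 with zero delay, applied to the active instants, gives time constant $O(d/\mu)$. For $h\ge2$, Theorem IV.1 shows that pausing does not help.

For constant gains $a(k)=b(k)=b$, let $k_N(b)$ be the least $k$ such that
$$\max_i\mathbb E\|e_i(k)\|^2\le\tfrac14\max_i\max_{q\in\{0,1\}}\|e_i(-q)\|^2$$
for all noise-free networks in $\mathcal N(N,1,2,1/(2N^2))$ and all initial estimates.

**Corollary V.2.** *For each $b\in(0,1/2]$, we have $\lim_{N\to\infty}k_N(b)^{1/N}=1/(1-b)$.*

## VI. Numerical Example

The following numbers come from evaluating the bounds, not from simulation. Take the alternating path with $N=50$ and $d=1$, so that $h=2$ and $\mu=1/5000$. Let the initial errors be $1$ and the noise be zero.

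If the delays are removed and $a=b=1/2$, Theorem V.2 gives $\mathcal E(2\cdot10^9)\le e^{-100}$. With the unit delays and the same gains, Theorem IV.2 gives $e_{50}(k)\ge0.998$ for every $k\le10^{11}$. With the delays and the smaller gains $a=b=1/50$, Theorem V.2 gives $\mathcal E(10^{11})\le e^{-180}$.

## VII. Conclusion

For nonnegative, conditionally balanced weights and the parameter range of Corollary V.1, the best worst-case time constant of (1) has order $d\mu^{-1}\min\{N,\mu^{-1/2}\}$, whether or not the delays are ordered. Larger constant gains can make convergence exponentially slow in the network size.

We have not optimized the absolute constants, and they are far apart. The minimax time for signed weights or for $h>dR$ is not determined here. Our lower bounds concern (1) with gains common to all nodes, and do not cover algorithms with additional state variables.

## Appendix A. Several Useful Lemmas

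**Lemma A.1.** *For $u\in\mathbb R^m$ and $c_1,\dots,c_m>0$,*
$$\sum_iu_i^2\le m\Big(\sum_ic_i^{-1}\Big)\Big(\sum_{i<m}c_i(u_i-u_{i+1})^2+c_mu_m^2\Big).$$

*Proof.* Write $u_i=\sum_{j=i}^{m-1}(u_j-u_{j+1})+u_m$ and apply the Cauchy–Schwarz inequality. ∎

For $0<\rho\le1$ and $u\in\mathbb R_+^N$ with sorted entries $u_{(1)}\ge\dots\ge u_{(N)}$, define
$$W(u)=\sum_{r=1}^N\rho^{r-1}u_{(r)}=\int_0^\infty G(n_u(t))\,dt,\tag{3}$$
where $n_u(t)=\#\{i:u_i>t\}$ and $G(m)=\sum_{r=0}^{m-1}\rho^r$.

**Lemma A.2.** *The function $W$ is convex and positively homogeneous. If $u\ge u'\ge0$ and $w\ge0$, then*
$$W(u)-W(u')\ge\rho^{N-1}\sum_i(u_i-u_i'),\qquad W(u\vee w)-W(u)\le W(u'\vee w)-W(u').$$

*Proof.* The function $W$ is the maximum of the linear forms whose coefficients are permutations of $1,\rho,\dots,\rho^{N-1}$. This gives everything except the last inequality.

At a level $t$, taking the maximum with $w$ adds no more indices to the level set of $u$ than to the smaller level set of $u'$. Since $G$ is increasing and concave, the last inequality follows from (3). ∎

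**Lemma A.3.** *Let $0\le b\le1/2$, $\tau\ge0$ and $0<\rho\le1-\tau$. Fix vectors $0\le\varphi\le M$ and put*
$$J(u)=(1-\tau)W(u)+\tau W(\varphi\vee u).\tag{4}$$
*If $P$ is a random row-stochastic matrix whose mean is doubly stochastic, then*
$$\mathbb E\,J\big((1-b)\varphi+bPM\big)\le(1-b)W(\varphi)+bW(M).$$

*Proof.* Given $P$, draw $j(i)$ according to its $i$th row and set $y_i=M_{j(i)}$. Then $\mathbb E[y|P]=PM$. Since $J$ is convex and $J(\varphi)=W(\varphi)$, the left side is at most
$$(1-2b)W(\varphi)+2b\,\mathbb EJ\big((\varphi+y)/2\big).$$
It therefore suffices to prove $2\,\mathbb EJ((\varphi+y)/2)\le W(\varphi)+W(M)$.

We have $\varphi+y=\varphi\vee y+\varphi\wedge y$ and $(2\varphi)\vee(\varphi+y)=\varphi\vee y+\varphi$. Subadditivity of $W$ gives
$$2J\big((\varphi+y)/2\big)\le W(\varphi\vee y)+(1-\tau)W(\varphi\wedge y)+\tau W(\varphi).\tag{5}$$

Fix a level $t$, and write $s=n_\varphi(t)$ and $r=n_y(t)$. The counts for $\varphi\vee y$ and $\varphi\wedge y$ are $(r\vee s)+m$ and $(r\wedge s)-m$ for some integer $m\ge0$. Because $\rho\le1-\tau$,
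$$G((r\vee s)+m)-G(r\vee s)=\rho^{r\vee s}G(m)\le(1-\tau)\rho^{(r\wedge s)-m}G(m),$$
and the last expression equals $(1-\tau)[G(r\wedge s)-G((r\wedge s)-m)]$. So the integrand representing the right side of (5) is at most
$$\Theta(r)=G(r\vee s)+(1-\tau)G(r\wedge s)+\tau G(s).$$

The increment $\Theta(r+1)-\Theta(r)$ equals $(1-\tau)\rho^r$ for $r<s$ and $\rho^r$ for $r\ge s$. Hence the piecewise linear extension of $\Theta$ is concave. Double stochasticity of $\mathbb EP$ gives $\mathbb Er=n_M(t)\ge s$. By Jensen's inequality,
$$\mathbb E\Theta(r)\le\Theta(n_M(t))=G(n_M(t))+G(s).$$
Integrating over $t$ completes the proof. ∎

## Appendix B. Proofs in Section IV

Both networks are deterministic, so $\mathbb Ee(k)$ is the noise-free error and $\mathbb E\|e(k)\|^2\ge\|\mathbb Ee(k)\|^2$. We may therefore take $v=0$. By **C1** and **A2**, the scalar error recursion has nonnegative coefficients. In particular, all errors remain nonnegative.

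### Proof of Theorem IV.1

*Step 1: the graph.* Put
$$L=\min\{N-2,\lfloor(42\mu)^{-1/2}\rfloor\},\qquad\omega=21\mu L,\qquad\varepsilon=\omega/L^2=21\mu/L .$$
The hypotheses give
$$L\ge10,\qquad L\ge R/8,\qquad\varepsilon L^3=\omega L\le1/2 .\tag{6}$$

A *branch* is a path with nodes $0,\dots,L+1$. Nodes $0,\dots,L$ have $H=0$, and node $L+1$ is a sensor with $H=1$. Form $\lfloor N/(L+2)\rfloor$ branches and make every remaining node a sensor. Join all sensors in a path of undelayed edges of weight $1/4$. The resulting graph is a tree.

In every branch, the edge $\{i,i+1\}$ has weight $\kappa(k)w_i(k)$ for $i<L$ and weight $\omega\kappa(k)w_L(k)$ for $i=L$. Here
$$w_i(k)=\tfrac12\big(1+(-1)^i\eta(k)\big),$$
where $|\eta(k)|\le1/4$ is chosen in Step 2.

If $h=1$, let $\kappa\equiv1$. If $h\ge2$, let
$$\kappa(k)=\min\{b(2j),b(2j+1)\}/b(k),\qquad k\in\{2j,2j+1\},$$
with $0/0=1$. Write $\beta(k)=\kappa(k)b(k)$. For $h\ge2$ we have $\beta(2j)=\beta(2j+1)$, and $\kappa=1$ at one or both of these instants.

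Assumptions **A2** and **A3** hold because the weights are symmetric and $w_{i-1}+w_i=1$. To check **A4**, apply Lemma A.1 to a branch at an instant with $\kappa=1$. Since $w_i\ge3/8$, the constant in that lemma is at most
$$(L+2)\tfrac83(L+1+\omega^{-1})\le7L/\omega=1/(3\mu).$$
Thus $\mathcal L(k)+\mathcal H^\top\mathcal H\ge3\mu I$ at such instants, and this matrix is positive semidefinite at all others. For $h\ge2$, each window in **A4** contains $\lfloor h/2\rfloor\ge h/3$ pairs $\{2j,2j+1\}$. Hence **A4** holds in both cases.

*Step 2: rounds and delays.* Divide time into rounds of $2\bar d$ steps. We cut each round into two consecutive parts $I_1,I_2$ and put
$$p_r=1-\prod_{k\in I_r}(1-\beta(k)),\qquad p=p_1+p_2 .$$
Call the round *regular* if $p_1\le5p_2$ and $p_2\le5p_1$.

For $h\ge2$, let $S$ be the sum of $\beta$ over the round. If $S=0$, cut in the middle. Otherwise, end $I_1$ as soon as its sum reaches $S/4$. Every term is at most $S/2$, so both parts have sum at least $S/4$. Therefore
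$$\tfrac15\min\{1,S\}\le1-e^{-S/4}\le p_r\le\min\{1,S\},$$
and every round is regular.

For $h=1$, cut in the middle. By **C2**, the successive numbers $p_r$ are nonincreasing, and they fall by a factor greater than $5$ within each irregular round. In both cases, therefore,
$$\sum_{\text{irregular rounds}}p\le\tfrac65\sum_{j\ge0}5^{-j}=\tfrac32 .\tag{7}$$

Set $\eta=-\eta_1$ on $I_1$ and $\eta=\eta_2$ on $I_2$, where
$$\eta_1=\frac{p_2}{4p},\qquad\eta_2=\frac{p_1(1-3p_2/2)}{4p}.$$
If $p=0$, take both to be zero.

Along branch edges, every node reads the values held at the start of the round, with one exception: during $I_2$, odd nodes read the values held at the start of $I_2$. These delays are ordered and are at most $2\bar d-1\le d$.

*Step 3: one round on a half-line.* Run one round of the same averaging rule on $\{0,1,2,\dots\}$, with gain $\beta(k)$, edge weights $w_i(k)$, no weak edge and no sensor. Let $F_i(k)\ge0$ be the solution with starting values $i^3$.

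For $i\ge2$, the boundary plays no part during the round. For any starting values $f$, the final value at $i$ is then a convex combination $\mathbb Ef(i+\xi_i)$ with $\xi_i\in\{-2,\dots,2\}$. Moreover,
$$\mathbb P(\xi_i\ne0)\le p-p_1p_2,\qquad\mathbb P(|\xi_i|=2)\le p_1p_2 .$$
Thus $\mathbb E\xi_i^2\le p+2p_1p_2\le2p$ and $\mathbb E|\xi_i|^3\le4p$.

To find the mean of $\xi_i$, take $f(i)=i$. After $I_1$, the value at $i\ge1$ is $i-(-1)^ip_1\eta_1$. After $I_2$, the value at $i\ge2$ is
$$\begin{aligned}&(1-p_2)(i-p_1\eta_1)+p_2(i+\eta_2)&&\text{for even }i,\\&(1-p_2)(i+p_1\eta_1)+p_2(i-\eta_2-p_1\eta_1)&&\text{for odd }i.\end{aligned}$$
Since $p_2\eta_2=p_1\eta_1(1-3p_2/2)$, both expressions equal $i-g$, where $g=p_1p_2\eta_1/2\ge0$. Consequently
$$\mathbb E(i+\xi_i)^3-i^3\le-3gi^2+6pi+4p .\tag{8}$$

In a regular round with $p>0$, we have $g=p_1p_2^2/(8p)\ge5p^2/1728$. The right side of (8) is then at most $3p^2/g+8\le1050$, whatever the size of $p$. In any round it is at most $7Lp$ for $i\le L$. The final values at $i=0,1$ are at most $27$. Hence, at the end of round $m$,
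$$F_i\le i^3+\Gamma_m\quad(0\le i\le L),\qquad\Gamma_m=1050+7Lp\,\mathbf 1\{\text{round }m\text{ is irregular}\}.\tag{9}$$

We also need an estimate at node $L$. Write $\widetilde F_i$ for a value read from node $i\ge1$ during the round. It is either $i^3$ or the value of an even node after $I_1$, which is $i^3+p_1[3i-\eta_1(3i^2+1)]$. So
$$i^3-\tfrac34i^2\le\widetilde F_i\le i^3+3i .$$
The value $F_L(k)$ is a convex combination of $L^3$ and of targets $w_{L-1}\widetilde F_{L-1}+w_L\widetilde F_{L+1}$, with $w_L\le5/8$. This gives
$$F_L(k)\le L^3+\tfrac34L^2+6L+1,\qquad\widetilde F_{L+1}\ge L^3+\tfrac94L^2+\tfrac32L+\tfrac14 .$$
Since $L\ge10$, throughout the round we have
$$\widetilde F_{L+1}-F_L(k)\ge L^2 .\tag{10}$$

*Step 4: comparison.* Suppose that $e_i\ge c_m(1-\varepsilon i^3)$ for $0\le i\le L$ at the start of round $m$, where $c_m>0$. This holds for $m=0$ with $c_0=1$. Put $y_i=1-e_i/c_m$.

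We show by induction on $k$ that $y_i(k)\le\varepsilon F_i(k)$ for $i\le L$ throughout the round. For $i<L$, both sides obey the same monotone recursion. At node $L$, the value read from the sensor satisfies $\widetilde y_{L+1}\le1$. Using $F_L\ge0$, we obtain
$$y_L(k+1)\le(1-\beta w_{L-1})\varepsilon F_L(k)+\beta w_{L-1}\varepsilon\widetilde F_{L-1}+\beta w_L\omega .$$
By (10), $\omega=\varepsilon L^2\le\varepsilon(\widetilde F_{L+1}-F_L(k))$. So the right side is at most $\varepsilon F_L(k+1)$, as required.

By (9) and (6), at the end of the round
$$e_i\ge c_m(1-\varepsilon i^3-\varepsilon\Gamma_m)\ge c_m(1-2\varepsilon\Gamma_m)(1-\varepsilon i^3).$$
We have $\varepsilon\le2.1\cdot10^{-4}$ and $\varepsilon L\le2.1\cdot10^{-3}$, and $p\le6/5$ in irregular rounds. Hence $2\varepsilon\Gamma_m\le1/2$, and we may take $c_{m+1}=c_m(1-2\varepsilon\Gamma_m)$. By (7),
$$c_m\ge\exp\Big(-4\varepsilon\sum_{j<m}\Gamma_j\Big)\ge\exp(-4200\varepsilon m-42\varepsilon L)\ge0.9\,e^{-4200\varepsilon m}.$$

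During round $m$, the error at a node $i\le L-2$ is a convex combination of starting errors at nodes $0,\dots,L$. It is therefore at least $c_m/2$. The branches contain at least $3N/8$ such nodes. If $k$ lies in round $m$, then $m\le k/d$, and so
$$\mathcal E(k)\ge\tfrac3{32}c_m^2\ge\tfrac1{14}e^{-8400\varepsilon k/d}.$$
Finally, (6) gives $\varepsilon/d\le168/T_*$. ∎

### Proof of Theorem IV.2

Assumptions **A2** and **A3** are immediate, and the delays are at most $2\bar d-1\le d$. In a window of $2\bar d$ steps, every edge is active $\bar d$ times. Lemma A.1 bounds the matrix in **A4** below by $\bar dN^{-2}I$, which gives the stated value of $\mu$.

Put $Y_i(m)=1-e_i(m\bar d)$. Let $q_m$ be the product of $1-b(r)$ over block $m$, and let $p_m=1-q_m$. By **C2**, $p_m$ is nonincreasing. For $2\le i\le N-1$, $m\ge1$ and $i+m$ even, two consecutive blocks give
$$Y_i(m+1)=q_mq_{m-1}Y_i(m-1)+q_mp_{m-1}Y_{i-1}(m-2)+p_mY_{i+1}(m).\tag{11}$$

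Fix $k$, and put $m_k=\lfloor k/\bar d\rfloor$ and $z=(1-b(k))^{\bar d}>0$. Then $q_m\le z$ for $m<m_k$. Define
$$C_m=\prod_{l=1}^{m-1}(1+p_{l-1}-p_l)\le\exp(p_0)<3,$$
with empty products equal to one. We claim that
$$Y_i(m)\le C_m\big(z^{i-1}+m_+z^{N-2}\big)\qquad(-1\le m\le m_k,\ i+m\text{ odd}).\tag{12}$$

For $i=1$, this follows from $e_1\ge0$. For $i\ge2$ and $m\le1$, the left side is zero. For the induction step at an interior node, note that the coefficients in (11) sum to one and that
$$q_mq_{m-1}+\frac{q_mp_{m-1}}z+p_mz=1+(1-z)\Big(\frac{q_m}zp_{m-1}-p_m\Big)\le1+p_{m-1}-p_m .$$
Substituting (12) into (11) therefore proves (12) at $m+1$.

The quantity $1-e_N$ is always a convex combination of zero and of earlier values $Y_{N-1}(l)$ with $N-1+l$ odd. By (12), each of these is at most $C_l(1+l_+)z^{N-2}$. This completes the induction at node $N$. It also gives $1-e_N(k)\le3(k+1)z^{N-2}$. ∎

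## Appendix C. Proofs in Section V

Here $a(k)=b(k)$, so **C1** gives $b(k)\le1/2$. Put $b_0=b(0)$ and $\tau_0=b_0d$. Both theorems have $\tau_0<1$.

In Lemmas C.1–C.3, $e$ solves the noise-free error recursion for $k\ge s$. Its history $e(s-d),\dots,e(s)$ is square integrable and $\mathcal F(s-1)$-measurable. Write $\widetilde e_{ij}(k)=e_j(k-\lambda_{ji}(k))$ and define
$$D_i(k)=\|H_i(k)e_i(k)\|^2+\sum_ja_{ij}(k)\|\widetilde e_{ij}(k)-e_i(k)\|^2,\qquad D(k)=\sum_iD_i(k),$$
$$\varphi_i(k)=\|e_i(k)\|^2,\qquad M^q_i(k)=\max_{0\le r\le q}\varphi_i(k-r),\qquad Z(k)=\sum_iM_i^d(k).$$
By **A2**,
$$\|e_i(k+1)-e_i(k)\|^2\le2b^2(k)D_i(k).\tag{13}$$
With $W$ as in (3), our Lyapunov function is
$$V(k)=W(\varphi(k))+b(k)\sum_{q=1}^d\big[W(M^q(k))-W(\varphi(k))\big].$$
It satisfies
$$\rho^{N-1}\|e(k)\|^2\le V(k)\le Z(k).\tag{14}$$

**Lemma C.1.** *For each of the choices*
$$(\rho,\zeta,\alpha)=\big(1-\tau_0,\ 0,\ (1-\tau_0)^N/4\big)\quad\text{and}\quad(\rho,\zeta,\alpha)=\big(1,\ 16\tau_0^2,\ 1/8\big),\tag{15}$$
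*we have*
$$\mathbb EV(k+1)\le(1+\zeta b(k))\,\mathbb EV(k)-\alpha b(k)\,\mathbb ED(k),\qquad k\ge s .$$

*Proof.* Drop the argument $k$, and put $\varphi'=\varphi(k+1)$, $M=M^d$ and $\tau=bd$. Let $P$ be $\mathcal A(k)$ with its diagonal filled in to make it row-stochastic. By **A3**, $\mathbb E[P|\mathcal F(k-1)]$ is doubly stochastic.

Put $Q_i=\sum_ja_{ij}\|\widetilde e_{ij}-e_i\|^2$. Expand the square in the error recursion and use $\|u+w\|^2\le3\|u\|^2+\frac32\|w\|^2$ for its second-order term. This gives
$$\varphi_i'\le\varphi_i+b\sum_ja_{ij}\big(\|\widetilde e_{ij}\|^2-\varphi_i\big)-(2b-3b^2)\|H_ie_i\|^2-\big(b-\tfrac32b^2\big)Q_i .$$
Since $b\le1/2$, $\|\widetilde e_{ij}\|^2\le M_j$ and $\varphi\le M$, it follows that
$$\varphi_i'\le(1-b)\varphi_i+b(PM)_i-\tfrac b4D_i .\tag{16}$$

Next, $M^q(k+1)=M^{q-1}\vee\varphi'$ and $M^{q-1}\ge\varphi$. Lemma A.2 gives
$$W(M^q(k+1))\le W(M^{q-1})+W(\varphi\vee\varphi')-W(\varphi).$$
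Replacing $b(k+1)$ by $b$ can only increase $V(k+1)$. Summing over $q$ therefore yields
$$V(k+1)-V(k)\le J(\varphi')-(1-b)W(\varphi)-bW(M),\tag{17}$$
with $J$ as in (4).

For the first choice in (15), we have $\rho\le1-\tau$. By (16) and Lemma A.2,
$$J(\varphi')\le J\big((1-b)\varphi+bPM\big)-\rho^N\tfrac b4D .$$
The vectors $\varphi$ and $M$ are $\mathcal F(k-1)$-measurable. Applying Lemma A.3 conditionally and using (17) proves the claim.

For the second choice, $W$ is the sum of the coordinates, so $J(\varphi')=\sum_i\varphi_i'+\tau\sum_i(\varphi_i-\varphi_i')_+$. By (16),
$$\mathbb E\sum_i\varphi_i'\le\mathbb E\big[(1-b)W(\varphi)+bW(M)-\tfrac b4D\big].$$
By (13),
$$\tau(\varphi_i-\varphi_i')_+\le2\tau b\sqrt{2\varphi_iD_i}\le\tfrac b8D_i+16b\tau^2\varphi_i .$$
The claim now follows from (17) and $\sum_i\varphi_i\le V(k)$. ∎

Let $\ell$ be the smallest positive multiple of $h$ with $\ell\ge d$, so that $\ell\le h+d$. Put $K=4+48b_0^2\ell^2$.

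**Lemma C.2.** *If $t$ is a multiple of $\ell$ and $t-\ell\ge s$, then*
$$\mu\ell\,\mathbb EZ(t)\le K\mathcal D,\qquad\text{where }\ \mathcal D=\sum_{k=t-\ell}^{t+\ell-1}\mathbb ED(k).$$

*Proof.* The vector $e(t)$ is $\mathcal F(t-1)$-measurable. By **A3**, **A4** and the tower property,
$$\mu\ell\,\mathbb E\|e(t)\|^2\le\sum_{k=t}^{t+\ell-1}\mathbb E\Big[\sum_i\|H_i(k)e_i(t)\|^2+\tfrac12\sum_{i,j}a_{ij}(k)\|e_i(t)-e_j(t)\|^2\Big].\tag{18}$$

For $t\le k<t+\ell$, put $\Delta_i(k)=\sum_{r=t-\ell}^{k-1}\|e_i(r+1)-e_i(r)\|$. This variable is $\mathcal F(k-1)$-measurable, and (13) gives $\sum_i\mathbb E\Delta_i^2(k)\le4\ell b_0^2\mathcal D$. Since $\ell\ge d$,
$$\|H_i(k)e_i(t)\|^2\le2\|H_i(k)e_i(k)\|^2+2\Delta_i^2(k),$$
$$\|e_i(t)-e_j(t)\|^2\le3\|\widetilde e_{ij}(k)-e_i(k)\|^2+3\Delta_i^2(k)+3\Delta_j^2(k).$$

The row and column sums of $\mathbb E[\mathcal A(k)|\mathcal F(k-1)]$ are at most one. So the $k$th term of (18) is at most $2\mathbb ED(k)+5\sum_i\mathbb E\Delta_i^2(k)$, and
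$$\mu\ell\,\mathbb E\|e(t)\|^2\le(2+20b_0^2\ell^2)\mathcal D .$$
To finish, use $Z(t)\le2\|e(t)\|^2+2\sum_i\Delta_i^2(t)$ and $\mu\le1$. ∎

**Lemma C.3.** *For either choice in (15), put $\nu=\alpha\mu e^{-\zeta b_0\ell}/K$. Then*
$$\mathbb E\|e(k)\|^2\le2\rho^{1-N}e^{-(\nu/4-\zeta)B(s,k)}\,\mathbb EZ(s),\qquad k\ge s .$$

*Proof.* Let $\Pi(k)=\prod_{r=s}^{k-1}(1+\zeta b(r))$ and $U(k)=\mathbb EV(k)/\Pi(k)$. By Lemma C.1,
$$U(k+1)\le U(k)-\alpha b(k)\,\mathbb ED(k)/\Pi(k+1).$$
In particular, $U$ is nonincreasing. For $t$ as in Lemma C.2, sum this inequality over $t-\ell\le k<t+\ell$. That lemma, (14) and $\Pi(t+\ell)\le e^{\zeta b_0\ell}\Pi(t)$ give
$$U(t+\ell)\le U(t-\ell)-\nu\ell\,b(t+\ell)\,U(t).$$
Hence $U(t+\ell)\le U(t-\ell)/(1+\nu\ell b(t+\ell))$. Note also that $\nu\ell b_0\le b_0\ell/(4K)\le1/4$.

Let $t_0$ be the first multiple of $\ell$ that is at least $s$, and put $t_j=t_0+2j\ell$. For $j\ge1$,
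$$U(t_j)\le U(t_{j-1})e^{-\nu\ell b(t_j)/2}\le U(t_{j-1})e^{-\nu B(t_j,t_{j+1})/4}.$$
Since $B(s,t_1)\le3\ell b_0$ and $U$ is nonincreasing, we obtain $U(k)\le2U(s)e^{-\nu B(s,k)/4}$ for all $k\ge s$. Now use $\Pi(k)\le e^{\zeta B(s,k)}$ and (14). ∎

### Proof of Theorems V.1 and V.2

By linearity, the error with noise is
$$e(k)=e^{(0)}(k)+\sum_{s=0}^{k-1}e^{(s+1)}(k).$$
Here $e^{(0)}$ is the noise-free solution with the given initial errors. The term $e^{(s+1)}$ is the noise-free solution that starts at time $s+1$ from $b(s)\mathcal H^\top(s)v(s)$, with zero earlier history.

The vector $e^{(0)}(k)$ is a bounded function of the network process. Each $e^{(s+1)}(k)$ is a bounded matrix function of that process multiplied by $v(s)$. By **A1**, these terms are orthogonal in $L^2$. For $e^{(s+1)}$ we have $\mathbb EZ(s+1)\le b^2(s)N\sigma^2$. Lemma C.3 therefore proves (2) with
$$A=2\rho^{1-N},\qquad\gamma=\nu/4-\zeta .$$

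The first choice in (15) gives $\gamma=\mu\rho^N/(16K)$. Since $K\le48[1+b_0^2(h+d)^2]$, this proves Theorem V.2.

Under the hypotheses of Theorem V.1, we have $b_0\ell\le1$, $K\le52$ and $\tau_0\le\max\{1/N,\sqrt\mu\}/250$. There are two cases.

- If $\tau_0\le1/(250N)$, use the first choice. Then $\rho^N\ge1/2$, so $A\le4$ and $\gamma\ge\mu/1664$.
- If $\tau_0\le\sqrt\mu/250$, use the second choice. Then $A=2$ and $\zeta\le\mu/3906$, so $\gamma\ge\mu e^{-\zeta}/1664-\mu/3906\ge\mu/3000$.

This proves Theorem V.1. ∎

### Proof of Corollary V.1

Theorem IV.1 uses only ordered delays and gives
$$k_\delta\ge\frac{T_*}C\log\frac1{14\delta}\ge\frac{T_*}{2C}\log\frac1\delta .$$
If $h\le dR$, then $\mu b_*=1/(250T_*)$. With constant gains $b_*$, Theorem V.1 gives $\mathcal E(k)\le4\mathcal E_0\exp(-k/(750000\,T_*))$ on the whole noise-free class. This is the matching upper bound. ∎

### Proof of Corollary V.2

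Theorem IV.2 with $d=1$ gives $k_N(b)+1\ge(1-b)^{2-N}/6$. For the upper bound, use $\max_i\mathbb E\|e_i(k)\|^2\le N\mathcal E(k)$ and Theorem V.2 with $\rho=1-b$ and $\mu=1/(2N^2)$. This gives $k_N(b)\le C_bN^3(1-b)^{-N}$, where $C_b$ depends only on $b$. Taking $N$th roots proves the claim. ∎
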